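# A Short Proof of the Bias-Variance Criterion for Transfer Between Two Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much random matrix theory is needed to decide whether a source task helps a target task? The main theorem of [1] gives a criterion for two linear regression tasks, based on an anisotropic local law. We prove the criterion by replacing the data one row at a time and applying Grönwall's inequality. The only external input is the Bai–Yin theorem for a single i.i.d. matrix. Four moments suffice, and the result holds for all output-layer weights at once. The proof also identifies the bias exactly, which shows that the margin printed in [1] needs a correction when the source covariance is very small.

## 1 Introduction

Sharing parameters with a source task lowers the variance of a target estimator and introduces a bias. To predict which effect wins, one needs accurate estimates of both.

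Consider a source task and a target task, $Y_k=X_k\beta_k+\varepsilon_k$ for $k=1,2$. When their output weights have ratio $v$, hard parameter sharing gives the target estimator
$$\hat\beta(v)=\arg\min_b\ \|vX_1b-Y_1\|^2+\|X_2b-Y_2\|^2 .$$
The single-task estimator is $\hat\beta(0)$. The multi-task estimator of [1] is $\hat\beta(\hat v)$, where the random ratio $\hat v$ minimizes a validation loss.

The main theorem of [1] (Theorem 3.1 there, formally Theorem A.5) compares a variance reduction $\Delta_{\rm var}$ with a bias $\Delta_\beta$. If they differ by at least a margin $\delta$, the larger one determines the sign of the transfer. The proof goes through an entrywise local law, a stability analysis of self-consistent equations, a polynomial expansion and a Gaussian comparison. Its last step, a net argument, is left unwritten.

**Main results.** We give a complete proof that uses none of these steps.

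- We prove the criterion for all $v$ simultaneously, with a margin $\delta_*$ (Theorem 3.1). This margin is at most the printed $\delta$ unless the weighted covariate shift matrix has norm below $\rho_1^{-1/4}$, where $\rho_1$ is the number of source samples per dimension.
- In that exceptional range the printed formal statement can be false (Example 4.2). The exact bias gives a sharp criterion there as well (Theorem 3.2 and Remark 4.3).
- The two main random matrix lemmas of [1] follow, with better rates and fewer moments (Corollary 4.1).

The replacement idea is adapted from Cheng and Montanari [5]. Section 5 compares our proof with the other available routes.

## 2 Preliminaries

**Assumption 2.1.** For $k=1,2$, let $X_k=Z_k\Sigma_k^{1/2}\in\mathbb R^{n_k\times p}$, where $n_k=\rho_kp$ and $\rho_k>1$ is fixed. The matrices $Z_1,Z_2$ are independent. Each has i.i.d. entries from a fixed law with mean zero, variance one and finite fourth moment. The $\Sigma_k$ are positive definite with bounded condition numbers. The noise entries have mean zero and variance $\sigma^2$, and are independent of each other and of the $Z_k$.

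The parameters $\beta_1,\beta_2,\sigma$ are arbitrary and may depend on $p$. Remark C.1 lets the entry laws depend on $p$ too.

**Notations.** Put $n=n_1+n_2$, $r_k=n_k/n$, $\gamma=p/n$ and $\langle A\rangle=n^{-1}\operatorname{Tr}A$. Note that $\gamma<r_k$. Constants $c,C>0$ do not depend on $p$ or $v$, and "whp" means with probability tending to one. Let
$$M=\Sigma_1^{1/2}\Sigma_2^{-1/2},\qquad \hat M=vM,\qquad \Lambda=\hat M^\top\hat M,\qquad u=\Sigma_1^{1/2}(\beta_1-v\beta_2),$$
$$W_k=Z_k^\top Z_k/n,\qquad S=\hat M^\top W_1\hat M+W_2 .$$
Write $\lambda_{\min}$ and $\kappa$ for the least singular value and the condition number of $\hat M$. As $v$ varies, $u$ stays in a deterministic plane $\mathcal U$.

**Test error.** Let $te(b)=\mathbb E_\varepsilon\|\Sigma_2^{1/2}(b-\beta_2)\|^2$. The normal equations give
$$\Sigma_2^{1/2}(\hat\beta(v)-\beta_2)=S^{-1}\hat M^\top W_1u+n^{-1}S^{-1}(\hat M^\top Z_1^\top\varepsilon_1+Z_2^\top\varepsilon_2).$$
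Hence
$$te(\hat\beta(0))-te(\hat\beta(v))=\mathcal V-\mathcal B,\qquad \mathcal V=\sigma^2\langle W_2^{-1}-S^{-1}\rangle,\qquad \mathcal B=\|S^{-1}\hat M^\top W_1u\|^2. \tag{2.1}$$

**Deterministic quantities.** Set $K=a_1\Lambda+a_2I$ and $N=a_4\Lambda+(1+a_3)I$, where $a_1,a_2>0$ and $a_3,a_4$ solve
$$a_1+a_1\langle\Lambda K^{-1}\rangle=r_1,\qquad a_2+a_2\langle K^{-1}\rangle=r_2, \tag{2.2}$$
$$r_1a_4=a_1^2\langle\Lambda NK^{-2}\rangle,\qquad r_2a_3=a_2^2\langle NK^{-2}\rangle. \tag{2.3}$$
These are equations (A.9) and (A.10) of [1] in trace form, and Lemma A.1 below shows that their solution is unique. The quantities in [1, Theorem A.5] are
$$\Delta_{\rm var}=\sigma^2\Big(\frac1{\rho_2-1}-\langle K^{-1}\rangle\Big),\qquad \Delta_\beta=u^\top\Pi u,\qquad \Pi=r_1^2\hat MNK^{-2}\hat M^\top,$$
$$\delta=\omega\,\kappa^4\|u\|^2,\qquad \omega=\frac{(1+\rho_1^{-1/2})^4-1}{(1-\rho_1^{-1/2})^4}.$$

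**The external input.** Let $Z$ be an $m\times p$ matrix with entries as in Assumption 2.1, and suppose $p/m\to y\in(0,1)$. The Bai–Yin theorem [6] says that the extreme eigenvalues of $Z^\top Z/m$ converge in probability to $(1\pm\sqrt y)^2$.

Let $W_k^{(j)}$ be the contribution of the first $j$ rows of $Z_k$ to $W_k$, and let $m_k=\lfloor(n_k+p)/2\rfloor$. For suitable constants, the event
$$\Omega=\{cI\preceq W_k^{(m_k)}\preceq W_k\preceq CI\ \text{ for }k=1,2\}$$
therefore holds whp.

## 3 A Replacement Tool for the Bias-Variance Trade-off

**Theorem 3.1.** *Under Assumption 2.1, let*
$$\delta_*=\frac{\omega\,\|u\|^2}{\sqrt{\rho_1}\,\lambda_{\min}^2}.$$
*Whp, the following hold for all $v\ne0$, and so for any data-dependent $\hat v\neq0$:*

- *If $\Delta_{\rm var}-\Delta_\beta\ge\delta_*$, then $te(\hat\beta(v))\le te(\hat\beta(0))$.*
- *If $\Delta_{\rm var}-\Delta_\beta\le-\delta_*$, then $te(\hat\beta(v))\ge te(\hat\beta(0))$.*

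At $v=0$ the two estimators coincide. We have $\delta_*\le\delta$ exactly when $\kappa\|\hat M\|\ge\rho_1^{-1/4}$, so in that range we obtain [1, Theorem A.5] as printed. The bias comparison in [1, Proposition A.7] in fact leads to the margin $\omega\|u\|^2/\lambda_{\min}^2$. Ours is smaller than that by a factor $\sqrt{\rho_1}$, for every $v$.

Theorem 3.1 follows by scalar inequalities from the asymptotics of the two terms in (2.1). Define
$$\Pi_*=\big((1+a_3)a_1^2\hat M\hat M^\top+a_4a_2^2I\big)\big(a_1\hat M\hat M^\top+a_2I\big)^{-2}.$$

**Theorem 3.2.** *Under Assumption 2.1 there is a random variable $\xi=O_{\mathbb P}(1)$ such that, on $\Omega$, for all $v\neq0$ and all $u\in\mathcal U$,*
$$|\mathcal V-\Delta_{\rm var}|\le\frac{\xi}{p}\,\Delta_{\rm var},\qquad |\mathcal B-u^\top\Pi_*u|\le\frac{\xi}{\sqrt p}\,\frac{\|u\|^2}{\|\hat M\|^2}.$$

The probabilistic work is done by the next lemma.

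**Lemma 3.3 (Row replacement).** *Let $z_1,\dots,z_n\in\mathbb R^p$ have jointly independent coordinates with mean zero, variance one and fourth moments at most $L$. Let $d\le n$, and take deterministic $B_i\in\mathbb R^{p\times d}$, $T\in\mathbb C^{d\times d}$ and $w_i,\theta_i,\tau_i\in\mathbb C$. Put*
$$x_i=n^{-1/2}B_i^\top z_i,\qquad P_i=\mathbb E\,x_ix_i^\top,\qquad H_j=T+\sum_{i\le j}w_ix_ix_i^\top+\sum_{i>j}\theta_iP_i .$$
*Assume that $\|B_i\|,|w_i|,|\theta_i|,\|H_0^{-1}\|\le L$, and that*
$$\theta_i(1+w_i\tau_i)=w_i,\qquad |\tau_i-\operatorname{Tr}P_iH_0^{-1}|\le L/n. \tag{3.1}$$
*Let $\Omega_j$ be the event that $H_i$ is invertible and $\|H_i^{-1}\|,\|x_i\|\le L$ for all $1\le i\le j$. Then, for $n\ge n_0(L)$ and every deterministic $A$,*
$$\mathbb E\big[\mathbf 1_{\Omega_n}\,|\operatorname{Tr}A(H_n^{-1}-H_0^{-1})|\big]\le C(L)\,\|A\|_F/\sqrt n .$$

**Proof overview.** Condition (3.1) makes $H_j^{-1}$ nearly a martingale. Its drift is bounded by the error accumulated so far, so Grönwall's inequality proves the lemma (Appendix D).

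To apply the lemma, we choose the deterministic matrix $H_0$ first and read off the weights $w_i$ from (3.1). The weights are then explicit rational functions, so no fixed-point equation has to be perturbed. One Cauchy estimate gives both the uniformity in $v$ and the derivative that equals the bias (Appendix C). Theorem 3.1 is deduced in Appendix A.

## 4 Theoretical Implications

**Deterministic equivalents.** The same proof controls the inverse and its square.

**Corollary 4.1.** *For every deterministic $A$,*
$$\sup_{v\ne0}\Big(|\operatorname{Tr}A(S^{-1}-K^{-1})|+|\operatorname{Tr}A(S^{-2}-NK^{-2})|\Big)=O_{\mathbb P}(\|A\|_F/\sqrt p).$$

Take $v=1$ and conjugate by $\Sigma_2^{-1/2}$. A test matrix of norm $O(1/n)$ gives [1, Lemma A.3] with error $O_{\mathbb P}(p^{-1})$. A rank-one test matrix gives [1, Lemma A.4] with error $O_{\mathbb P}(p^{-1/2})$. The rate stated in [1] is $p^{-1/2+\varepsilon}$ for both.

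**Small source covariance.** The printed margin cannot be used without some restriction.

**Example 4.2.** Take Gaussian entries, $\rho_1=10^4$, $\rho_2=2$, $\Sigma_2=I$ and $\Sigma_1=\lambda^2I$, where $\lambda^2=(\rho_2-\frac12)/(\rho_1-\frac12)$. Let $\beta_2=pe_1$ and $\beta_1=pe_1+e_2$, and let $\hat v$ be the validation minimizer of [1]. There is a constant $\sigma>0$ such that whp $\Delta_{\rm var}-\Delta_\beta<-\delta$ at $\hat v$, and yet $te(\hat\beta(\hat v))<te(\hat\beta(0))$.

**Remark 4.3.** The exact bias gives a criterion with arbitrarily small margin at every scale. For each fixed $\eta>0$, Theorem 3.1 holds with $(\Delta_\beta,\delta_*)$ replaced by $(u^\top\Pi_*u,\ \eta\delta)$. Consequently the printed criterion is also valid at every $v$ where $|\Delta_\beta-u^\top\Pi_*u|\le(1-\eta)\delta$.

Appendix B proves the example and the remark. Neither is needed for Theorem 3.1.

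## 5 Related Work

**Transfer asymptotics.** Yang et al. [2] analyze the pooled estimator using local laws. They allow $\rho_1\le1$ and growing ratios, which we do not treat, and they leave the exact bias under general shifts open.

Kovačević et al. [3] obtain bias and variance limits for a weighted ridge estimator that has pooling as a limiting case. We therefore claim no priority for the formula $\Pi_*$. Their theorem gives no rate, assumes eight moments and weights bounded away from $0$ and $\infty$, and imports its resolvent estimates, in particular from Louart [4].

Louart proves a Frobenius-norm bound of the same order as Lemma 3.3, under more general assumptions, for spectral parameters outside $[0,\infty)$. The combination of [3] and [4] is the simplest earlier route that we know. It needs a construction and a stability analysis of the fixed point, leave-one-out estimates, a separate concentration bound for the resolvent, and the removal of a ridge. A random $\hat v$ would require a further argument. Here one recursion and one Cauchy estimate replace all of these steps.

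**Sources of the method.** Adding samples one at a time while removing a deterministic term, so that the resolvent is nearly a martingale, is the method of Cheng and Montanari [5]. They treat one covariance and choose each coefficient adaptively through an implicit equation. We fix the coefficients in advance and let Grönwall's inequality absorb the discrepancy. Ma, Yu and Zhou [7], adapting a method of Henheik and Knowles, use a related row-by-row cancellation to prove a local law near the edge.

Parametrizing by the solution of a self-consistent equation is a classical device [8]. Differentiation in a ridge parameter appears in [9] and, with Cauchy's formula, in [1] and [4]. The rank-one and quadratic-form computations are standard [10].

## A Supplementary Materials for the Main Theorem

Put $Q=a_1\Lambda K^{-1}$. Then $0\prec Q\prec I$, and (2.2) reads
$$a_1=r_1-\langle Q\rangle,\qquad a_2=r_2-\langle I-Q\rangle. \tag{A.1}$$
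In particular, $r_k-\gamma\le a_k\le r_k$.

**Lemma A.1.** *For $v\ne0$, system (2.2) has exactly one positive solution, and (2.3) then has exactly one solution. Moreover $a_3,a_4>0$ and*
$$a_3+a_4=\langle K^{-1}\rangle=r_2/a_2-1. \tag{A.2}$$

*Proof.* Adding the equations (A.1) gives $a_2=1-\gamma-a_1$. After this substitution, $a_1+\langle Q\rangle$ increases strictly from $0$ to $1$ as $a_1$ runs over $[0,1-\gamma]$. So it equals $r_1$ exactly once.

Let $x=a_4/a_1$, $y=(1+a_3)/a_2$ and $m=\langle Q(I-Q)\rangle>0$. Since $NK^{-1}=xQ+y(I-Q)$, system (2.3) is
$$r_1x=x\langle Q\rangle+m(y-x),\qquad r_2y-r_2/a_2=y\langle I-Q\rangle-m(y-x).$$
By (A.1), this is equivalent to $(a_1+m)x=my$ and $a_1x+a_2y=r_2/a_2$. These equations have a unique solution, and it satisfies $x,y>0$. The second equation and (2.2) give (A.2). Finally $N\succ0$, so $a_3>0$ by (2.3). ∎

### A.1 Proof of Theorem 3.1

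**Part I: Comparing $\Pi$ with $\Pi_*$.** Both matrices are functions of $\hat M\hat M^\top$. At an eigenvalue $\lambda^2$ of that matrix, put $q=a_1\lambda^2/(a_1\lambda^2+a_2)$ and $b=(1+a_3)q^2/\lambda^2$. The corresponding eigenvalues of $\Pi$ and $\Pi_*$ are
$$\pi=(r_1/a_1)^2(b+a_4q^2),\qquad \pi_*=b+a_4(1-q)^2. \tag{A.3}$$

Let $g=\rho_1/(\rho_1-1)$. By (A.1) and (A.2),
$$1\le r_1/a_1\le g,\qquad a_4\le\gamma/(a_1\lambda_{\min}^2)\le(g-1)/\lambda_{\min}^2 .$$
Let $q_0$ be the value of $q$ at $\lambda_{\min}$. Then $a_2\ge r_2-\gamma(1-q_0)\ge r_2q_0$, so $1+a_3\le1/q_0$ by (A.2). Also $q^2/\lambda^2\le q/\lambda^2\le q_0/\lambda_{\min}^2$. Hence $b\le1/\lambda_{\min}^2$.

Inserting these bounds in (A.3) gives $\pi\le g^3/\lambda_{\min}^2$ and
$$|\pi-\pi_*|\le(g^2-1)b+g^2a_4\le(g^3-1)/\lambda_{\min}^2 .$$
Now $g^3-1\le3g^3/\rho_1$. Moreover $\omega\ge4g^3/\sqrt{\rho_1}$, because $g\le(1-\rho_1^{-1/2})^{-1}$. Therefore
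$$|\Delta_\beta-u^\top\Pi_*u|\le\tfrac34\delta_*,\qquad 0\le\Delta_\beta\le\tfrac{\rho_1}4\delta_*. \tag{A.4}$$

**Part II: The sign of the transfer.** Fix $\epsilon=1/(8+2\rho_1)$, so that $\epsilon(\Delta_\beta+\delta_*)\le\delta_*/8$. By Theorem 3.2 and (A.4), whp for all $v\neq 0$,
$$|\mathcal V-\Delta_{\rm var}|\le\epsilon\Delta_{\rm var},\qquad|\mathcal B-\Delta_\beta|\le\tfrac78\delta_* .$$
If $\Delta_{\rm var}\ge\Delta_\beta+\delta_*$, then
$$\mathcal V\ge(1-\epsilon)(\Delta_\beta+\delta_*)\ge\Delta_\beta+\tfrac78\delta_*\ge\mathcal B.$$
If $\Delta_{\rm var}\le\Delta_\beta-\delta_*$, then
$$\mathcal V\le(1+\epsilon)(\Delta_\beta-\delta_*)\le\Delta_\beta-\tfrac78\delta_*\le\mathcal B.$$
Both claims now follow from (2.1). ∎

## B Supplementary Materials for Section 4

*Proof of Example 4.2.* At $v=1$, equations (A.1) are solved by $Q=I/2$. Then (A.3) gives
$$\pi-\pi_*\ge\frac{(r_1/a_1)^2-1}{4\lambda^2}\ge\frac1{4\lambda^2(\rho_1-\frac12)}=\frac16 .$$
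On the other hand, $\kappa=1$ and $\omega<1/20$. At $v=1$ we also have $\|u\|=\lambda$. Choose $\sigma$ so that $\Delta_{\rm var}=(\pi-\frac1{10})\lambda^2$ there. This choice does not depend on $p$.

The validation loss [1, (A.2)], divided by $n$, is here
$$r_1\|S^{-1}W_2u\|^2+r_2\|S^{-1}\hat M^\top W_1u\|^2+\sigma^2\langle(r_1\Lambda+r_2I)S^{-1}\rangle,\qquad u=\lambda\big(p(1-v)e_1+e_2\big).$$
On $\Omega$ it is at least $c\|u\|^2/(1+v^2)$, and it is $O(1)$ at $v=1$. Hence $\hat v=1+O(1/p)$ and $u(\hat v)$ is bounded. Replacing $S$, $\hat M$ and $\Lambda$ by their values at $v=1$ therefore changes the loss at $\hat v$ by $O(1/p)$.

Apply Theorem 3.2 to the second term, and to the first term with the tasks exchanged. Since $M$ is scalar, their sum is $(k_0+o_{\mathbb P}(1))\|u\|^2$ uniformly on $\mathcal U$, for a constant $k_0>0$. Minimality of $\hat v$, together with $\|u\|\ge\lambda$, now forces $\|u(\hat v)\|\to\lambda$ in probability.

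The coefficients $a_1,\dots,a_4$ are continuous in $v$ and independent of $p$. So at $\hat v$,
$$\Delta_{\rm var}-\Delta_\beta\to-\lambda^2/10,\qquad \delta\to\omega\lambda^2<\lambda^2/20,\qquad \mathcal V-\mathcal B\to(\pi-\pi_*-\tfrac1{10})\lambda^2\ge\lambda^2/15$$
in probability. ∎

*Proof of Remark 4.3.* Suppose $\|\hat M\|\le1$. By (A.2) and (2.3), $a_3\le C$ and $a_4\le C\|\hat M\|^2$. So on $\Omega$, both $\mathcal B$ and $u^\top\Pi_*u$ are at most $C\|\hat M\|^2\|u\|^2$.

Use this bound when $\|\hat M\|^2\le p^{-1/4}$, and Theorem 3.2 otherwise. This gives $|\mathcal B-u^\top\Pi_*u|=O_{\mathbb P}(p^{-1/4})\|u\|^2$ uniformly in $v$. Moreover $\|\Pi_*\|\le C$ for all $v$, since Part I of Section A.1 covers $\|\hat M\|\ge1$. As $\delta\ge\omega\|u\|^2$, Part II of Section A.1 applies with a smaller constant $\epsilon$. ∎

## C Proof of Theorem 3.2

The statement involves $v$ and $M$ only through $\hat M$. After rescaling $v$ we may assume $\|M\|=1$, so that $\|M^{-1}\|\le C$ and $\|\hat M\|=|v|$.

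**Step 1: Explicit weights.** Let $\Gamma_1=M^\top M$ and $\Gamma_2=I$. For $\zeta=(t_1,t_2,h)\in\mathbb C^3$, define
$$K_\zeta=t_1\Gamma_1+(t_2+h)I,\qquad \tau_k=\langle\Gamma_kK_\zeta^{-1}\rangle,\qquad w_k=\frac{t_k}{r_k-t_k\tau_k},$$
$$S_\zeta=w_1M^\top W_1M+w_2W_2+hI .$$
On the segment $J=\{(s,1-s,0):0\le s\le1\}$ we have $K_\zeta\succeq cI$ and $0\le t_k\tau_k\le\gamma<r_k$. In particular $w_k\ge t_k$ there. Hence, on a complex neighborhood $U$ of $J$ of small constant radius, $K_\zeta^{-1}$, $\tau_k$ and $w_k$ are holomorphic, bounded and Lipschitz, uniformly in $p$.

Given $v\ne0$, put $\ell=v^2a_1+a_2$ and $\zeta_v=(v^2a_1,a_2,0)/\ell\in J$. At this point, (2.2) says that $r_k-t_k\tau_k=a_k$. Therefore
$$(w_1,w_2)=(v^2,1)/\ell,\qquad K_{\zeta_v}=K/\ell,\qquad S_{\zeta_v}=S/\ell. \tag{C.1}$$

Let $D$ denote the derivative $v^2a_4\partial_{t_1}+a_3\partial_{t_2}+\partial_h$, evaluated at $\zeta_v$. Its coefficients are bounded, because $a_3+a_4\le C/(1+v^2)$ by (A.2). We have $DK_\zeta=N$ and $1/w_k=r_k/t_k-\tau_k$. Thus
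$$D(1/w_k)=-r_k\,Dt_k/t_k^2+\ell^2\langle\Gamma_kNK^{-2}\rangle=0, \tag{C.2}$$
where the last equality is exactly (2.3). So $D$ adds a ridge and keeps both weights fixed to first order.

**Step 2: Applying the replacement lemma.** Fix $u$ with $\|u\|\le1$. In dimension $d=p+1$, set
$$B_1=(M,\,-u),\qquad B_2=(I,\,0),\qquad T=\operatorname{diag}(hI,1).$$
Apply Lemma 3.3 to the rows of $Z_1$ followed by those of $Z_2$. To each row of task $k$ assign $(B,w,\theta,\tau)=(B_k,w_k,t_k/r_k,\tau_k)$. If $j_k$ of the first $j$ rows belong to task $k$, then
$$H_j=T+\sum_{k=1}^2B_k^\top\Big[w_kW_k^{(j_k)}+t_k(1-j_k/n_k)I\Big]B_k .$$
The upper-left $p\times p$ blocks of $H_n$ and $H_0$ are $S_\zeta$ and $K_\zeta$.

We check the hypotheses. On $\Omega$ and for $\zeta\in J$, the bracket is at least $ct_kI$. This comes from its first term if $j_k\ge m_k$, and from its second term otherwise. So the quadratic form of $H_j$ at $(y,y_0)\in\mathbb R^p\times\mathbb R$ is at least
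$$y_0^2+c\big(t_1\|My-y_0u\|^2+t_2\|y\|^2\big)\ge c'(y_0^2+\|y\|^2),$$
because $\max(t_1,t_2)\ge\frac12$.

On $\Omega$, the matrices $H_j$ are uniformly bounded and Lipschitz in $\zeta$. After shrinking the radius of $U$ by a constant factor, every $H_j$ and its upper-left block therefore have bounded inverses throughout $U$. Each $\|x_i\|$ is also bounded on $\Omega$, since $\|z_i\|^2/n\le\|W_k\|$. Thus $\Omega\subset\Omega_n$ for all $\zeta\in U$, once $L$ is a large enough constant.

The identity in (3.1) is the definition of $w_k$. By block inversion, the bounded matrix $H_0^{-1}-\operatorname{diag}(K_\zeta^{-1},0)$ has rank one, which gives the inequality in (3.1). We conclude that
$$\sup_{\zeta\in U}\mathbb E\big[\mathbf 1_\Omega|\operatorname{Tr}A(H_n^{-1}-H_0^{-1})|\big]\le C\|A\|_F/\sqrt p. \tag{C.3}$$

**Step 3: Uniformity and derivatives.** For $f$ holomorphic on $U$, the mean value property and Cauchy's estimate give
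$$\|f\|_J:=\sup_J\big(|f|+\|\nabla f\|\big)\le C\int_U|f| .$$
Take $u=0$, so that the $H_j$ are block diagonal. Then (C.3), Fubini's theorem and Markov's inequality yield
$$\|f_A\|_J=O_{\mathbb P}(\|A\|_F/\sqrt p),\qquad f_A(\zeta):=\operatorname{Tr}A(S_\zeta^{-1}-K_\zeta^{-1}). \tag{C.4}$$

Next take a unit vector $u$. Let $1+F$ and $1+\Phi$ be the Schur complements of the upper-left blocks in $H_n$ and $H_0$. On $\Omega$ they are holomorphic and bounded on $U$. Their reciprocals are the last diagonal entries of $H_n^{-1}$ and $H_0^{-1}$. Hence $|F-\Phi|\le C|(H_n^{-1}-H_0^{-1})_{dd}|$, and the same argument gives
$$\|F-\Phi\|_J=O_{\mathbb P}(p^{-1/2}). \tag{C.5}$$

**Step 4: The variance.** Let $f=w_2f_{I/n}$, so that $\|f\|_J=O_{\mathbb P}(1/p)$ by (C.4). From (C.1) and direct evaluation,
$$f(\zeta_v)=\langle S^{-1}-K^{-1}\rangle,\qquad f(0,1,0)=\langle W_2^{-1}\rangle-\frac1{\rho_2-1}.$$
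Writing $\zeta_v=(t_1,1-t_1,0)$ and subtracting, we get $|\mathcal V-\Delta_{\rm var}|\le\sqrt2\,\sigma^2t_1\|f\|_J$. On the other hand, (A.1) and (A.2) give
$$\Delta_{\rm var}=\sigma^2\Big(\frac{r_2}{r_2-\gamma}-\frac{r_2}{a_2}\Big)\ge\sigma^2(a_2-r_2+\gamma)=\sigma^2\langle Q\rangle=\sigma^2t_1\tau_1\ge c\,\sigma^2t_1 .$$
This proves the first estimate.

**Step 5: The bias.** For real $\zeta$ near $J$, the Schur complements have the variational forms
$$F=\min_y\big\{w_1(My-u)^\top W_1(My-u)+w_2\,y^\top W_2y+h\|y\|^2\big\},$$
$$\Phi=\min_y\big\{t_1\|My-u\|^2+(t_2+h)\|y\|^2\big\}.$$
At $\zeta_v$, the minimizers are $y_S=vS^{-1}\hat M^\top W_1u$ and $y_K=va_1K^{-1}\hat M^\top u$. Note that $My_K-u=-a_2(a_1\hat M\hat M^\top+a_2I)^{-1}u$.

Each minimum may be differentiated with its minimizer held fixed. By (C.2),
$$DF=\|y_S\|^2=v^2\mathcal B,\qquad D\Phi=v^2a_4\|My_K-u\|^2+(1+a_3)\|y_K\|^2=v^2\,u^\top\Pi_*u .$$
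So (C.5) proves the second estimate for this $u$ and all $v$.

The error $\mathcal B-u^\top\Pi_*u$ is a quadratic form in $u$. Applying the estimate to an orthonormal basis $e,e'$ of $\mathcal U$ and to $(e+e')/\sqrt2$ therefore gives it on all of $\mathcal U$. ∎

*Proof of Corollary 4.1.* By (C.2), $DS_\zeta=I$. So the two traces equal $f_A(\zeta_v)/\ell$ and $-Df_A/\ell^2$. Since $\ell\ge r_2-\gamma$, the claim follows from (C.4). ∎

**Remark C.1.** The entry laws may vary with $p$, provided their fourth moments stay bounded. Only the justification of $\Omega$ changes.

For the upper bound, Latała [11] gives $\mathbb E\|Z_k\|\le C\sqrt n$ for independent centered entries with bounded fourth moments. For the lower bound, consider an $m\times p$ matrix with i.i.d. entries $z$ satisfying $\sup_x\mathbb P(|z-x|\le\frac12)\le1-b$, where $m/p\ge\rho>1$. Tikhomirov [12] shows that its least singular value exceeds $c(b,\rho)\sqrt m$ whp, uniformly over such laws. The Paley–Zygmund inequality supplies a constant $b>0$.

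Hence $\liminf\mathbb P(\Omega)$ can be made arbitrarily close to one by enlarging the constant $C$ in $\Omega$. This suffices for every $O_{\mathbb P}$ bound above, and so for Theorem 3.1.

## D Proof of Lemma 3.3

Constants in this section depend only on $L$. Write $G_j=H_j^{-1}$ and
$$e_j=\sup_{\|A\|_F\le1}\mathbb E\big[\mathbf 1_{\Omega_j}|\operatorname{Tr}A(G_j-G_0)|\big].$$
Note that $\|P_i\|\le C/n$ and $\|P_i\|_F\le C/\sqrt n$. For any deterministic complex matrix $E$,
$$\mathbb E\,|x_i^\top Ex_i-\operatorname{Tr}P_iE|^2\le C\|E\|_F^2/n^2. \tag{D.1}$$
To see this, expand in the variables $z_{ia}^2-1$ and $z_{ia}z_{ib}$ with $a<b$. They are centered, uncorrelated and of bounded variance.

Fix $A$ with $\|A\|_F\le1$.

**Step 1: One replacement.** Fix $j$, and drop this index from $x,P,w,\theta,\tau$. On $\Omega_{j-1}$ and for large $n$, the matrix $R=(H_{j-1}-\theta P)^{-1}$ exists and has norm at most $2L$. It depends only on $z_1,\dots,z_{j-1}$. The resolvent identity gives
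$$G_{j-1}=R-\theta RPR+\theta^2RPRPG_{j-1},$$
and the last term has Frobenius norm $O(n^{-3/2})$. On $\Omega_j$, the Sherman–Morrison formula gives
$$G_j=R-\varphi\,Rxx^\top R,\qquad \varphi=\frac{w}{1+w\,x^\top Rx}=w-w^2x^\top G_jx=O(1).$$

Define
$$\mu=\operatorname{Tr}PRAR,\qquad X=x^\top RARx-\mu,\qquad \nu=\operatorname{Tr}PR-\tau,\qquad Y=x^\top Rx-\operatorname{Tr}PR,$$
and let $\psi=Y+\nu=x^\top Rx-\tau$. The identity in (3.1) implies $\theta-\varphi=\theta\varphi\psi$. Using this relation twice, we obtain on $\Omega_j$
$$\begin{aligned}
\operatorname{Tr}A(G_j-G_{j-1})&=\theta\mu-\varphi(\mu+X)+O(n^{-3/2})\\
&=\underbrace{-\theta X+\theta^2\mu Y}_{\mathcal M_j}\ +\ \underbrace{\theta\varphi X\psi+\theta^2\mu\nu-\theta^2\varphi\mu\psi^2+O(n^{-3/2})}_{\mathcal R_j}.
\end{aligned}\tag{D.2}$$

**Step 2: Moment bounds.** Let $\mathbb E'$ denote expectation given $z_1,\dots,z_{j-1}$, and work on $\Omega_{j-1}$. Then $\mathbb E'X=\mathbb E'Y=0$. By (D.1) and the bounds on $P$,
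$$\mathbb E'|X|^2\le C/n^2,\qquad \mathbb E'|Y|^2\le C/n,\qquad|\mu|\le C/\sqrt n,\qquad|\nu|\le C .$$
So the variables $\mathbf 1_{\Omega_{j-1}}\mathcal M_j$ are martingale differences with second moments at most $C/n^2$.

For the remainder, use $|X\psi|\le\sqrt n|X|^2+|\psi|^2/\sqrt n$ and $\mathbb E'|\psi|^2\le C/n+C|\nu|$. These give
$$\mathbb E'\big[\mathbf 1_{\Omega_j}|\mathcal R_j|\big]\le Cn^{-3/2}+Cn^{-1/2}|\nu| .$$
By (3.1) and $\|R-G_{j-1}\|\le C/n$, we have $\nu=\operatorname{Tr}P(G_{j-1}-G_0)+O(1/n)$. This is the quantity we are estimating, with test matrix $P$. Hence
$$\mathbb E\big[\mathbf 1_{\Omega_{j-1}}|\nu|\big]\le Ce_{j-1}/\sqrt n+C/n,\qquad\text{and so}\qquad \mathbb E\big[\mathbf 1_{\Omega_j}|\mathcal R_j|\big]\le Cn^{-3/2}+Ce_{j-1}/n .$$

**Step 3: Summation.** The events $\Omega_j$ decrease, so (D.2) gives
$$\mathbf 1_{\Omega_j}|\operatorname{Tr}A(G_j-G_0)|\le\Big|\sum_{i\le j}\mathbf 1_{\Omega_{i-1}}\mathcal M_i\Big|+\sum_{i\le j}\mathbf 1_{\Omega_i}|\mathcal R_i| .$$
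By orthogonality, the martingale has $L^2$ norm at most $C/\sqrt n$. Taking expectations and then the supremum over $A$, we get
$$e_j\le\frac C{\sqrt n}+\frac Cn\sum_{i<j}e_i .$$
By induction, $e_j\le Cn^{-1/2}(1+C/n)^j$. Thus $e_n\le C\exp(C)/\sqrt n$, as claimed. ∎
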